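\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{xcolor}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue!60!black,citecolor=blue!60!black,urlcolor=blue!60!black}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Cmt}{C_{\mathrm{mt}}}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\DeclareMathOperator*{\argmax}{arg\,max}

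\title{Soft-to-Hard Routing by Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The squared-loss risk $L_\tau$ of a softmax mixture of bounded experts lies within $O(\tau^\alpha)$ of the hard-routing risk $L_0$, uniformly in the parameters, when the response is bounded and the top-two logit margin satisfies $\PP(\Delta\le t)\le Ct^\alpha$. This is the main theorem of \citet{Rastegar2026}. We give a short coupling proof that estimates neither the softmax weights nor the soft predictor. The soft risk is exactly the expected product of the residuals of two hard routers with noisy logits, and both routers choose the noiseless winner whenever the margin exceeds the noise. The theorem follows in one line. The same coupling gives the accompanying $\Gamma$-convergence theorem under weaker hypotheses, with no separate continuity argument for $L_0$. It also shows that the optimal dependence on the number $K$ of experts is $(\log K)^\alpha$.
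\end{abstract}

\section{Introduction}

This paper concerns the error made when a softmax gate at temperature $\tau$ is replaced by a top-1 gate. We treat temperature as the size of a random perturbation of the logits. Comparing soft with hard routing then becomes a matter of comparing hard routers with one another, and these agree exactly except on inputs close to a tie.

A mixture-of-experts (MoE) model averages several predictors with weights that depend on the input \citep{Jacobs1991}. Sparse versions evaluate only the highest-scoring experts \citep{Shazeer2017,Fedus2022}. With experts $f_1,\dots,f_K$ and logits $a_1,\dots,a_K$, the soft and hard predictors are
\[
h_\tau(x)=\frac{\sum_k e^{a_k(x)/\tau}f_k(x)}{\sum_k e^{a_k(x)/\tau}},
\qquad
h_0(x)=f_{\argmax_k a_k(x)}(x).
\]
Write $L_\tau$ and $L_0$ for their squared-loss risks, and $\Delta$ for the gap between the two largest logits. \citet[Theorem~4.5]{Rastegar2026} proved that, for bounded responses and experts,
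\[
\PP(\Delta\le t)\le \Cmt t^\alpha\ \text{ for all }t>0
\qquad\Longrightarrow\qquad
\abs{L_\tau-L_0}\le C_{\mathrm{sh}}\tau^\alpha,
\]
with a constant independent of the parameters. Theorem~4.7 of that paper deduces $\Gamma$-convergence and convergence of almost minimizers. We reprove both statements in full.

\subsection{Contributions}

The first contribution is the proof of the uniform comparison, Theorem~\ref{thm:main}. The original proof is elementary and chains four estimates. It bounds the risk gap by the $L^1$ distance between predictors, that distance by the weight of the losing experts, that weight by $(K-1)e^{-\Delta/\tau}$, and $\EE e^{-\Delta/\tau}$ by an integration by parts. We replace the chain by one identity, Lemma~\ref{lem:coupling}, and one observation: a perturbation smaller than the margin does not change the winner. The rate $\tau^\alpha$ comes from substituting the size of the perturbation into the margin hypothesis.

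The second contribution is that the variational limit, Theorem~\ref{thm:gamma}, needs no further idea. The original argument combines the uniform comparison with a separate proof that the hard predictor is continuous in $L^1$. In the coupling, a change of temperature and a change of router parameter are both perturbations of the logits, so they are handled at once. It is enough that ties have probability zero and that the logits and experts are continuous in probability.

The third contribution is a by-product and is not used in either proof. The original argument gives a constant linear in $K$. Proposition~\ref{prop:constant} gives one that is never larger and grows like $(\log K)^\alpha$, and Example~\ref{ex:sharp} shows that this order is optimal.

\subsection{Related literature}

The usual route to such results is an exponential bound on the losing softmax weights, followed by integration against the law of a gap. Besides \citet{Rastegar2026}, it appears in the analysis of softmax smoothing for optimal policies by \citet{Chen2023} and \citet{Whitehouse2025}. Related soft-to-hard estimates for gates are given by \citet[Appendix~F.3]{He2026} and \citet[Theorem~A.20]{Sidheekh2026}. The margin hypothesis has the form introduced in classification by \citet{MammenTsybakov1999}. For a fixed logit vector it is well known that softmax concentrates once the gap is large compared with $\tau\log K$; see, for instance, \citet[Lemma~C.1]{Hu2025}.

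The ingredients of our proof are also known. The representation of softmax as the law of a noisy argmax is the Gumbel-max identity \citep{Yellott1977,Maddison2014}, which is the basic example of a perturbed optimizer \citep{Berthet2020}. The closest work in method is that of \citet[Section~3.2]{Aubin2024}. They bound the bias of an isotropically perturbed combinatorial policy by the probability that the noise exceeds the distance to a decision boundary, and we use the same principle. Their objective is the average cost of a random decision, whereas $L_\tau$ is the loss of an averaged prediction. We pass from one to the other by writing a squared mean as the expected product of two independent draws, as is done for the joint error, or tandem loss, of majority votes \citep{Lacasse2007,Masegosa2020}. What this paper adds is the combination of these devices into one proof of the two MoE theorems.

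\subsection{Organization}

Section~\ref{sec:setup} defines the model. Section~\ref{sec:limit} constructs the coupling and proves both theorems, using no result from the papers above. Section~\ref{sec:constant} examines the constant, and Section~\ref{sec:scope} describes the limits of the argument.

\section{Population model and notation}\label{sec:setup}

We keep the notation of \citet{Rastegar2026}. Let $(X,Y)$ be a random element of $\cX\times\RR$, where $\cX\subseteq\RR^d$, let $P_X$ be the law of $X$, and fix $K\ge2$. For parameters $\theta=(\theta_1,\dots,\theta_K)\in\Theta$ and $\phi\in\Phi$, the experts $f_k(\cdot;\theta_k)$ and logits $a_k(\cdot;\phi)$ are measurable real functions on $\cX$. Every $\argmax$ below is taken over $k\in\{1,\dots,K\}$ and returns the least maximizing index.

For $\tau>0$ put
\[
p_k^{(\tau)}(x;\phi):=\frac{e^{a_k(x;\phi)/\tau}}{\sum_j e^{a_j(x;\phi)/\tau}},
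\qquad
h_{\theta,\phi,\tau}(x):=\sum_k p_k^{(\tau)}(x;\phi)f_k(x;\theta_k).
\]
The hard winner, hard predictor and margin are
\[
k^\star:=\argmax_k a_k(x;\phi),
\qquad
h_{\theta,\phi,0}(x):=f_{k^\star}(x;\theta_{k^\star}),
\qquad
\Delta(x;\phi):=a_{k^\star}(x;\phi)-\max_{k\ne k^\star}a_k(x;\phi).
\]
For every $\tau\ge0$ the risk is
\[
L_\tau(\theta,\phi):=\EE\bigl[(Y-h_{\theta,\phi,\tau}(X))^2\bigr].
\]
When arguments are omitted, $a_k$, $p_k^{(\tau)}$, $k^\star$ and $\Delta$ are evaluated at $(X;\phi)$. The residual of expert $k$ is
\[
r_k:=Y-f_k(X;\theta_k).
\]

\section{The zero-temperature limit by coupling}\label{sec:limit}

We first realize the risks for all temperatures and all parameters on one probability space. Both theorems are then read off from that representation.

\subsection{Soft risk and noisy hard routing}

Let $T_1,\dots,T_{2K}$ be independent exponential variables of mean one, independent of $(X,Y)$, and set
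\[
G_i:=-\log T_i,
\qquad
R:=\max_{i\le 2K}G_i-\min_{i\le 2K}G_i.
\]
The range $R$ is almost surely positive and its law depends only on $K$. It has finite moments of every order $\alpha>0$, because $\EE\abs{G_i}^\alpha=\int_0^\infty\abs{\log t}^\alpha e^{-t}\,dt<\infty$. For $\tau\ge0$ define two noisy winners,
\begin{equation}\label{eq:winners}
I:=\argmax_k\,(a_k+\tau G_k),
\qquad
J:=\argmax_k\,(a_k+\tau G_{K+k}).
\end{equation}

\begin{lemma}[Two-router representation]\label{lem:coupling}
If the residuals are bounded, then $L_\tau(\theta,\phi)=\EE[r_Ir_J]$ for every $\tau\ge0$.
\end{lemma}

\begin{proof}
For $\tau=0$ we have $I=J=k^\star$. For $\tau>0$, condition on $(X,Y)$ and put $w_k:=e^{a_k/\tau}$. Then $I$ indexes the smallest of the variables $T_k/w_k$, which are independent exponentials with rates $w_k$. This gives the Gumbel-max identity
\begin{equation}\label{eq:race}
\PP(I=k\mid X,Y)=\int_0^\infty w_k\,e^{-(w_1+\dots+w_K)t}\,dt=p_k^{(\tau)}.
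\end{equation}
Since $J$ is a conditionally independent copy of $I$,
\[
\EE[r_Ir_J\mid X,Y]=\Bigl(\sum_k p_k^{(\tau)}r_k\Bigr)^2=(Y-h_{\theta,\phi,\tau}(X))^2.\qedhere
\]
\end{proof}

\subsection{The uniform soft--hard comparison}

The hypotheses are Assumptions~4.2 and~4.3 of \citet{Rastegar2026}.

\begin{assumption}[Margin tail]\label{ass:tail}
For some $\Cmt,\alpha>0$, we have $\PP(\Delta(X;\phi)\le t)\le\Cmt t^\alpha$ whenever $\phi\in\Phi$ and $t>0$.
\end{assumption}

\begin{assumption}[Bounded outputs]\label{ass:bounded}
For some finite $B_Y,B_f>0$, we have $\abs{Y}\le B_Y$ almost surely, and every expert satisfies $\abs{f_k(x;\theta_k)}\le B_f$ on $\cX\times\Theta$.
\end{assumption}

We write $B:=B_Y+B_f$, so that $\abs{r_k}\le B$ almost surely.

\begin{theorem}[Uniform comparison; {\citealp[Theorem~4.5]{Rastegar2026}}]\label{thm:main}
Under Assumptions~\ref{ass:tail} and~\ref{ass:bounded}, for all $\tau>0$ and all $(\theta,\phi)\in\Theta\times\Phi$,
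\[
\abs{L_\tau(\theta,\phi)-L_0(\theta,\phi)}\le C_{\mathrm{sh}}\,\tau^\alpha,
\qquad
C_{\mathrm{sh}}:=2B^2\,\Cmt\,\EE[R^\alpha].
\]
The constant is finite and depends only on $K$, $\Cmt$, $\alpha$, $B_Y$ and $B_f$.
\end{theorem}

\begin{proof}
The noise in~\eqref{eq:winners} changes each difference of logits by at most $\tau R$. Hence $I=J=k^\star$ when $\Delta>\tau R$, and
\[
\abs{L_\tau-L_0}
=\abs{\EE\bigl[r_Ir_J-r_{k^\star}^2\bigr]}
\le 2B^2\,\PP(\Delta\le\tau R)
\le 2B^2\,\Cmt\,\EE\bigl[(\tau R)^\alpha\bigr].
\]
The last step applies Assumption~\ref{ass:tail} conditionally on $R$, which is independent of $X$.
\end{proof}

\subsection{\texorpdfstring{$\Gamma$}{Gamma}-convergence}

We now let the parameters move together with the temperature. This only adds a second term to the perturbation of the logits.

\begin{assumption}[Null ties and continuity in probability]\label{ass:cont}
For each $\phi\in\Phi$, we have $\Delta(X;\phi)>0$ almost surely. The space $\Theta\times\Phi$ carries a topology in which each $f_k(X;\theta_k)$ and each $a_k(X;\phi)$ is continuous in probability as a function of the parameters.
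\end{assumption}

Theorem~4.7 of \citet{Rastegar2026} assumes the margin tail, bounded outputs, compactness, continuity of the experts in $L^2(P_X)$, and continuity of the logits in $L^\infty(P_X)$. Letting $t\downarrow0$ in the margin tail shows that ties are null, and convergence in either norm implies convergence in probability. The next theorem therefore contains that result.

\begin{theorem}[Variational limit]\label{thm:gamma}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:cont}, for every $z=(\theta,\phi)$,
\begin{equation}\label{eq:joint}
L_\tau(z')\longrightarrow L_0(z)
\qquad\text{as }(\tau,z')\to(0,z),\ \tau\ge0.
\end{equation}
In particular $L_\tau$ $\Gamma$-converges to $L_0$, and the following hold as $\tau\downarrow0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $z_\tau\to z$, then $L_0(z)\le\liminf L_\tau(z_\tau)$.
\item Each $z$ is the limit of a family $z_\tau$ with $\limsup L_\tau(z_\tau)\le L_0(z)$.
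\item If $\Theta\times\Phi$ is compact and $L_\tau(z_\tau)-\inf L_\tau\to0$, then $(z_\tau)$ is precompact and all its cluster points minimize $L_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r'_k,I',J'$ be the residuals and noisy winners at $z'=(\theta',\phi')$ and temperature $\tau$, and put $D:=\max_k\abs{a_k(X;\phi')-a_k(X;\phi)}$. As before,
\[
I'=J'=k^\star\qquad\text{when }\Delta>2D+\tau R.
\]
The probability of this event tends to one, since $\Delta$ is a fixed, almost surely positive variable and $2D+\tau R\to0$ in probability. Also $r'_k\to r_k$ in probability for each $k$. Thus $r'_{I'}r'_{J'}\to r_{k^\star}^2$ in probability. These variables are bounded by $B^2$, so their means converge. By Lemma~\ref{lem:coupling}, this is~\eqref{eq:joint}.

Statements (i) and (ii) follow, with $z_\tau=z$ in (ii). In (iii), precompactness is automatic. If $z_\tau\to z$ along a subsequence (or a subnet, in a general topology), then along it
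$L_0(z)=\lim L_\tau(z_\tau)\le\lim L_\tau(\bar z)=L_0(\bar z)$ for every $\bar z$.
\end{proof}

\begin{remark}[Linear routers with Gaussian inputs]
Let $K=2$, $d\ge2$, $X\sim\mathcal N(0,I_d)$, $a_1(x;\nu)=\langle\nu,x\rangle$ and $a_2=0$, with $\nu$ on the Euclidean unit sphere. Assumption~\ref{ass:tail} holds with $\alpha=1$ and $\Cmt=\sqrt{2/\pi}$. The logits are continuous in probability, but not in $L^\infty(P_X)$, since $\langle\nu-\nu',X\rangle$ is unbounded for $\nu\ne\nu'$. This router family is thus admitted by Theorem~\ref{thm:gamma} and not by the original hypotheses.
\end{remark}

\section{Dependence on the number of experts}\label{sec:constant}

The two theorems are now proved. The constant in Theorem~\ref{thm:main} was chosen for brevity. The original statement leaves its constant unspecified, but its proof yields $4B_fB\,\Cmt(K-1)\Gamma(\alpha+1)$, which can be smaller than ours. Used with a little more care, the coupling improves on that value for every $K$.

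\begin{proposition}[Logarithmic constant]\label{prop:constant}
Under Assumptions~\ref{ass:tail} and~\ref{ass:bounded}, for all $\tau>0$ and all $(\theta,\phi)$,
\[
\abs{L_\tau(\theta,\phi)-L_0(\theta,\phi)}\le 4B_fB\,\Cmt\,m_{K,\alpha}\,\tau^\alpha,
\qquad
m_{K,\alpha}:=\int_0^\infty\alpha t^{\alpha-1}\frac{K-1}{e^t+K-1}\,dt.
\]
Moreover $m_{K,\alpha}\le\min\{(K-1)\Gamma(\alpha+1),\,c_\alpha(\log K)^\alpha\}$, where $c_\alpha$ depends only on $\alpha$.
\end{proposition}

\begin{proof}
We have $r_Ir_J-r_{k^\star}^2=(r_I-r_{k^\star})r_J+r_{k^\star}(r_J-r_{k^\star})$, and any two residuals differ by at most $2B_f$. Hence
\[
\abs{L_\tau-L_0}\le4B_fB\,\PP(I\ne k^\star).
\]
Put $W_k:=\max_{j\le K}G_j-G_k\ge0$. If $I\ne k^\star$, then $\Delta\le a_{k^\star}-a_I\le\tau W_{k^\star}$. Conditionally on $X$, the variable $W_{k^\star}$ has the law of $W_1$, by symmetry. Assumption~\ref{ass:tail}, which extends to $t=0$, therefore gives
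\[
\PP(I\ne k^\star)\le\PP(\Delta\le\tau W_1)\le\Cmt\,\tau^\alpha\,\EE[W_1^\alpha].
\]
For $t\ge0$, the event $W_1\le t$ says that index $1$ is the noisy winner for the logits $(t,0,\dots,0)$ at temperature one. By~\eqref{eq:race},
\[
\PP(W_1>t)=\frac{K-1}{e^t+K-1},
\]
so $\EE[W_1^\alpha]=m_{K,\alpha}$. This tail is at most $(K-1)e^{-t}$, which gives the first bound on $m_{K,\alpha}$. It is also at most $\min\{1,Ke^{-t}\}=\PP(\log K+T_1>t)$, whence
\[
m_{K,\alpha}\le\EE\bigl[(\log K+T_1)^\alpha\bigr]\le(\log K)^\alpha\,\EE\bigl[(1+T_1/\log2)^\alpha\bigr].\qedhere
\]
\end{proof}

A router whose losing experts all tie shows that the order in $\tau$ and $K$ cannot be improved.

\begin{example}[A matching lower bound]\label{ex:sharp}
Let $X$ be uniform on $[0,1]$ and $Y=0$. Take $f_1=0$ and $a_1(x)=(x/\Cmt)^{1/\alpha}$, and take $f_k=1$ and $a_k=0$ for $k\ge2$. Then $\PP(\Delta\le t)=\min\{1,\Cmt t^\alpha\}$ and $L_0=0$. On the event $\Delta\le\tau\log K$, the soft prediction is
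\[
\frac{K-1}{e^{\Delta/\tau}+K-1}\ge\frac{K-1}{2K-1}\ge\frac13.
\]
Consequently
\[
L_\tau-L_0\ge\tfrac19\min\{1,\Cmt(\tau\log K)^\alpha\}.
\]
Combine this with Proposition~\ref{prop:constant} and the trivial bound $\abs{L_\tau-L_0}\le B^2$. For $B_Y=B_f=1$, the largest gap allowed by Assumptions~\ref{ass:tail} and~\ref{ass:bounded} is $\min\{1,\Cmt(\tau\log K)^\alpha\}$, up to factors depending only on $\alpha$.
\end{example}

\section{Scope and interpretation}\label{sec:scope}

The uniform comparison and its variational consequence are due to \citet{Rastegar2026}, as is their interpretation in terms of probability mass near routing ties. The coupling makes that interpretation exact. The two risks are means of bounded variables that coincide outside the random layer $\{\Delta\le\tau R\}$, so there is no error away from the layer to estimate. The price is the auxiliary noise, the one-line computation~\eqref{eq:race}, and the finiteness of a moment of $R$.

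The margin tail is a hypothesis here, as it is in the original theorem. Verifying it for a particular router is a separate geometric question, which \citet[Section~3]{Rastegar2026} treats by the coarea formula. The conditional landscape theorem and the Gaussian symmetry-breaking calculation in that paper rest on additional assumptions and involve derivatives of the risk. Our argument compares values of the risk, and we make no claim about those two results.

\end{document}
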